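\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\ba}{\bm{\alpha}}
\newcommand{\bK}{\bm{K}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{A Short Convergence Proof for the Concave-inexact-convex Procedure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Logistic regression with an indefinite kernel leads to a non-convex problem.
Liu, Huang, Gong, Yang and Suykens solve it by a concave-inexact-convex procedure (CCICP), which terminates gradient descent early on each convex sub-problem.
Their main theorem states that a limit point of the iterates is stationary if the inexact parameter is below an explicit bound.
We prove this conclusion in a few lines for every positive value of the parameter.
The reason is that the termination test eventually stops each inner loop after one step.
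No contraction estimate, fixed point theorem, Lipschitz constant or descent lemma is used.
Two conventions on the step sizes have to be made explicit: the inner steps descend, and the first step size of the inner loop stays away from zero.
Examples with two data points show that the published statement is false if either convention is dropped, and that a limit point need not exist.
\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{any} useful similarity measures are symmetric without being positive definite, and learning with them takes place in a Kre\u{\i}n space \cite{Ong}.
Liu \emph{et al.} \cite{Liu} formulate indefinite kernel logistic regression (IKLR) in this setting.
Its objective is a difference of convex functions, to which the concave-convex procedure (CCCP) \cite{Yuille} applies.
Their algorithm CCICP-GD saves time by running gradient descent on each sub-problem only until the change in value is at most $\epsilon$.
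Its main guarantee \cite[Theorem~1]{Liu} is the subject of this paper.

Earlier analyses of such methods fall into two groups.
The first group controls how accurately the sub-problem is solved.
For exact solutions, see \cite{PhamDinh,Sriperumbudur} and the recent short complexity proof of Gratton and Toint \cite{Gratton}.
Inexact versions with relative or adaptive termination rules are treated in \cite{Yang,He}.
The argument of \cite{Liu} also belongs here, as it bounds the residual and tries to show that the outer iteration is a contraction.
Section~\ref{sec:div} explains why that argument fails.

The second group bounds the progress of one gradient step by means of a Lipschitz constant and the descent lemma \cite[Section~1.2]{Bertsekas}.
This technique is applied to surrogate functions in \cite{Mairal,Zach}, and to the stochastic variant of CCICP in \cite[Section~IV-C]{Liu}.
It is the simplest valid route to the theorem that we know of in earlier work.

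Our proof needs neither the accuracy of the inner solution nor a bound on the curvature.
It combines the classical decrease inequality for difference-of-convex methods \cite{PhamDinh} with an observation about the termination test that we have not seen used for this purpose.
We obtain three results.
\begin{enumerate}
\item Under the two step size conventions, every limit point of CCICP-GD is stationary, with no upper bound on $\epsilon$.
\item If the bound of \cite{Liu} also holds, the whole sequence converges unless the objective tends to $-\infty$.
\item Neither convention can be omitted, and divergence does occur. In particular, the statement of \cite{Liu} cannot be proved for unrestricted step sizes.
\end{enumerate}

Section~\ref{sec:review} recalls the model and the algorithm, and Section~\ref{sec:analysis} contains the proof.
The examples are in Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} concludes.

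\section{Review: CCICP for the IKLR Model}
\label{sec:review}
This section fixes the notation and states the claim of \cite{Liu}.
Throughout, $\|\cdot\|$ is any fixed $\ell_p$ norm, $1\le p\le\infty$, or the matrix norm that it induces.

\subsection{The Model}
Take labels $y_1,\dots,y_n\in\{+1,-1\}$, a symmetric kernel matrix $\bK\in\mathbb{R}^{n\times n}$ and $\lambda>0$.
With $\ell_i(z)=\ln(1+e^{-y_iz})$, the IKLR objective is
\begin{equation*}
F(\ba)=\frac1n\sum_{i=1}^n\ell_i\big((\bK\ba)_i\big)+\frac\lambda2\ba^\top\bK\ba\,.
\end{equation*}
A point is \emph{stationary} if $\nabla F$ vanishes there.

Write $\bK=\bK_+-\bK_-$, where $\bK_+$ and $\bK_-$ are the positive and negative spectral parts of $\bK$, each increased by $\tau\bm I$ with $\tau>0$.
(In \cite{Liu}, $\tau$ exceeds minus the least eigenvalue of $\bK$, which forces $\tau>0$ for an indefinite matrix.)
Then $F=g-h$, where $g$ is convex and
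\begin{equation*}
h(\ba)=\frac\lambda2\ba^\top\bK_-\ba
\end{equation*}
is a positive definite quadratic form.
The $k$th sub-problem replaces $h$ by its tangent at $\ba_k$.
As $h$ is quadratic, its objective is
\begin{equation}\label{eq:sub}
\begin{split}
\cF_k(\ba)&=g(\ba)-h(\ba_k)-\nabla h(\ba_k)^\top(\ba-\ba_k)\\
&=F(\ba)+h(\ba-\ba_k)\,.
\end{split}
\end{equation}
In particular, $\cF_k$ and $F$ have the same value and the same gradient at $\ba_k$.

\subsection{The Algorithm}
CCICP-GD \cite[Algorithm~1]{Liu} starts the $k$th inner loop at $\ba_k^{(0)}=\ba_k$ and iterates
\begin{equation*}
\ba_k^{(t+1)}=\ba_k^{(t)}-\eta_{k,t}\nabla\cF_k(\ba_k^{(t)})\,,\qquad \eta_{k,t}>0\,.
\end{equation*}
For a fixed $\epsilon>0$, it returns $\ba_{k+1}=\ba_k^{(T_k)}$, where $T_k$ is the first $t\ge1$ such that
\begin{equation}\label{eq:stop}
\big|\cF_k(\ba_k^{(t)})-\cF_k(\ba_k^{(t-1)})\big|\le\epsilon\,.
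\end{equation}
As in the theorem of \cite{Liu}, the outer loop runs indefinitely.
We use two conventions on the step sizes.
\begin{itemize}
\item[(A1)] No inner step increases $\cF_k$.
\item[(A2)] The first step sizes satisfy $\inf_k\eta_{k,0}>0$.
\end{itemize}
Convention (A1) says that the inner solver is a descent method, as is presumed at the start of \cite[Section~IV-B]{Liu}.
Convention (A2) holds for the schedule of \cite{Liu} when it restarts with the inner counter, that is, $\eta_{k,t}=0.02\cdot0.8^t$.
The pseudocode there indexes the step size by that counter but has no explicit reset.
Section~\ref{sec:reset} shows that the reset is needed.

\subsection{The Published Statement}
Theorem~1 of \cite{Liu} asserts that the limit point of any sequence generated by CCICP-GD is stationary if
\begin{equation}\label{eq:bound}
\epsilon<\lambda\big(\|\bK_+\|-\|\bK_-\|\big)-\frac{\|\bK\|^2}{4n}\,.
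\end{equation}
There the symbol $\epsilon$ also measures the residual of the sub-problem, in the sense that
\begin{equation}\label{eq:res}
0<\|\nabla\cF_k(\ba_{k+1})\|\le\epsilon\|\ba_k\|\,.
\end{equation}
(The printed condition equates the gradient to the scalar $\epsilon\|\ba_k\|$. The accompanying proof lets the factor vary with the point and takes the maximum, which gives Eq.~\eqref{eq:res}.)
Our positive results assume nothing about the residual, so they do not depend on how this condition is read.

\section{Analysis of CCICP-GD}
\label{sec:analysis}
We first prove the main theorem, and then show what Eq.~\eqref{eq:bound} adds to it.

\subsection{Stationarity of Limit Points}
\begin{theorem}\label{thm:main}
Let $\epsilon>0$ be arbitrary, and let CCICP-GD generate $\{\ba_k\}_{k=0}^\infty$ under (A1) and (A2).
Then every limit point of $\{\ba_k\}$ is a stationary point of $F$.
\end{theorem}
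\begin{proof}
By Eq.~\eqref{eq:sub} and (A1),
\begin{equation}\label{eq:chain}
F(\ba_{k+1})+h(\ba_{k+1}-\ba_k)\le\cF_k(\ba_k^{(1)})\le F(\ba_k)\,.
\end{equation}
Thus $F(\ba_k)$ is non-increasing.
If $\{\ba_k\}$ has a limit point $\bar\ba$, then $F(\ba_k)$ has the finite limit $F(\bar\ba)$, and Eq.~\eqref{eq:chain} forces
\begin{equation*}
h(\ba_{k+1}-\ba_k)\to0\,,\qquad \cF_k(\ba_k^{(1)})-\cF_k(\ba_k^{(0)})\to0\,.
\end{equation*}
The first limit gives $\ba_{k+1}-\ba_k\to\bm0$, since $h$ is positive definite.
By the second, the test in Eq.~\eqref{eq:stop} is passed at $t=1$ for all large $k$.
For these $k$,
\begin{equation}\label{eq:gd}
\eta_{k,0}\nabla F(\ba_k)=\ba_k-\ba_{k+1}\to\bm0\,.
\end{equation}
Hence $\nabla F(\ba_k)\to\bm0$ by (A2), and $\nabla F(\bar\ba)=\bm0$ by continuity.
\end{proof}

The only property of the logistic loss used here is that it is continuously differentiable.

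{\bf Remark:} For comparison, we recall the classical route.
One first computes
\begin{equation}\label{eq:curv}
0<\ell_i''(z)=\frac1{2+e^z+e^{-z}}\le\frac14\,.
\end{equation}
This gives $\nabla^2\cF_k\preceq L\bm I$ with $L=\lambda\|\bK_+\|_2+\|\bK\|_2^2/(4n)$.
By Taylor's theorem, a step of size $\eta$ then lowers $\cF_k$ by at least $\eta(1-L\eta/2)\|\nabla\cF_k\|_2^2$.
If all step sizes are at most $1/L$, it follows that
\begin{equation*}
F(\ba_{k+1})\le F(\ba_k)-\tfrac12\eta_{k,0}\|\nabla F(\ba_k)\|_2^2\,,
\end{equation*}
and one finishes with the convergence of $F(\ba_k)$ and (A2).
That route allows any termination rule with $T_k\ge1$, but it needs the curvature bound, the constant $L$, the Taylor estimate and a cap on the step sizes.
The proof of Theorem~\ref{thm:main} replaces these four ingredients by the algorithm's own termination test.
Its step size hypothesis is also weaker: (A1) holds whenever the steps are at most $2/L$, but also for longer steps that descend, and it can be checked from the values already computed in Eq.~\eqref{eq:stop}.

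\subsection{Convergence of the Whole Sequence}
The discussion around the theorem in \cite{Liu} also claims that the sequence converges.
This is true with one exception, which cannot be removed (Section~\ref{sec:div}).

\begin{corollary}\label{cor:conv}
In the setting of Theorem~\ref{thm:main}, suppose that Eq.~\eqref{eq:bound} holds.
Then either $F(\ba_k)\to-\infty$, or $\{\ba_k\}$ converges to a stationary point.
The second case occurs whenever $\{\ba_k\}$ has a limit point, and whenever $\bK$ is positive semi-definite.
\end{corollary}
\begin{proof}
Suppose that the non-increasing sequence $F(\ba_k)$ has a finite limit.
This is so if $\{\ba_k\}$ has a limit point, and also if $\bK\succeq0$, because then $F\ge0$.
The proof of Theorem~\ref{thm:main} used only this finite limit to obtain Eq.~\eqref{eq:gd} for all $k$ beyond some $k_0$, and $\nabla F(\ba_k)\to\bm0$.

Since $\|\bK_+\|-\|\bK_-\|\le\|\bK\|$, Eq.~\eqref{eq:bound} implies $c=\lambda-\|\bK\|/(4n)>0$.
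We have
\begin{equation*}
\nabla F(\ba)=\lambda\bK\ba+\frac1n\bK\big[\ell_i'\big((\bK\ba)_i\big)\big]_{i=1}^n\,,
\end{equation*}
so Eq.~\eqref{eq:curv} and the triangle inequality give
\begin{equation*}
\|\nabla F(\ba_j)-\nabla F(\ba_k)\|\ge c\,\|\bK\ba_j-\bK\ba_k\|\,.
\end{equation*}
Therefore $\{\bK\ba_k\}$ is a Cauchy sequence.
Every gradient of $F$ lies in the range of $\bK$, and by Eq.~\eqref{eq:gd} so does $\ba_k-\ba_{k_0}$ for $k\ge k_0$.
A symmetric matrix is invertible on its range, so $\{\ba_k\}$ converges.
Its limit is stationary by Theorem~\ref{thm:main}.
\end{proof}

\section{Examples}
\label{sec:examples}
This section shows that the qualifications in our statements are needed.
It plays no part in their proofs.
All three examples satisfy the hypotheses of \cite{Liu}, namely Eqs.~\eqref{eq:bound} and \eqref{eq:res}.

\subsection{Example Setup}
Take $n=2$, $(y_1,y_2)=(1,-1)$, $\lambda=2$, $\tau=1$, $\epsilon=1$ and $\bK=\operatorname{diag}(4,-\frac12)$.
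Then $\bK_+=\operatorname{diag}(5,1)$, $\bK_-=\operatorname{diag}(1,\frac32)$, and Eq.~\eqref{eq:bound} reads $1<5$.
For $\ba=(u,v)$ we have $\nabla F(\ba)=(\psi(u),\chi(v))$, where
\begin{equation*}
\psi(u)=8u-\frac2{1+e^{4u}}\,,\qquad \chi(v)=-v-\frac1{4(1+e^{v/2})}\,.
\end{equation*}
Here $8<\psi'\le10$, $-1<\chi'<0$ and $\psi(0)=-1$.
So $F$ has exactly one stationary point $(u^*,v^*)$, and $u^*\ge\frac1{10}$.
By Eq.~\eqref{eq:sub},
\begin{equation*}
\nabla\cF_k(\ba)=\big(\psi(u)+2(u-u_k),\ \chi(v)+3(v-v_k)\big)\,.
\end{equation*}
A coordinate that starts at its stationary value therefore never moves.

The Hessian of $\cF_k$ is diagonal with entries in $(2,12]$.
By the mean value theorem, a step of size at most $0.02$ multiplies each component of $\nabla\cF_k$ by a factor in $(0,1)$.
Such steps satisfy (A1), and the inner loop ends because $\cF_k$ is bounded below.
If $\ba_k$ is not stationary, they also give
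\begin{equation}\label{eq:shrink}
0<\|\nabla\cF_k(\ba_{k+1})\|<\|\nabla F(\ba_k)\|\,.
\end{equation}

\subsection{Effect of Dropping (A2)}
\label{sec:reset}
Let the step size start at $0.02$ and be multiplied by $0.8$ after every inner step, with no reset.
Write $u_k=u^*+d_k$, and start at $d_0=\frac1{100}$, $v_0=v^*$.
If $0<d_k\le d_0$, then $0<\psi(u_k)\le10d_k\le\frac1{10}$.
By convexity, the first inner step lowers $\cF_k$ by at most $0.02\,\psi(u_k)^2<1$, so $T_k=1$.
Induction now gives $\eta_{k,0}=0.02\cdot0.8^k$ and
\begin{equation*}
(1-0.2\cdot0.8^k)\,d_k\le d_{k+1}<d_k\,.
\end{equation*}
Since $\prod_k(1-0.2\cdot0.8^k)>0$, the numbers $d_k$ have a positive limit.
Thus $\{\ba_k\}$ converges to a non-stationary point.
Eq.~\eqref{eq:res} follows from Eq.~\eqref{eq:shrink} and $\psi(u_k)\le\frac1{10}<\|\ba_k\|$.

\subsection{Effect of Dropping (A1)}
For a small $\gamma>0$, define $a<u^*<b$ by $\psi(a)=-\gamma$ and $\psi(b)=\gamma$.
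Put $\eta=(b-a)/\gamma\in[\frac15,\frac14]$, use $\eta_{k,t}=\eta\cdot0.8^t$, and start at $(a,v^*)$.
A first inner step sends $a$ to $b$ and $b$ to $a$, and leaves a residual of norm $\gamma+2(b-a)$.
This norm and the change in $\cF_k$ both tend to zero with $\gamma$.
For small $\gamma$, therefore, $T_k=1$ for every $k$ and Eq.~\eqref{eq:res} holds.
The sequence alternates between two non-stationary points.

The same happens with the published initial step size $0.02$.
Multiply $\bK$, $\tau$ and $\lambda$ by $s=\sqrt{\eta/0.02}$.
This replaces $F(\ba)$ and $h(\ba)$ by $F(s\ba)$ and $h(s\ba)$, so the schedule $0.02\cdot0.8^t$ generates $\{\ba_k/s\}$.
The right side of Eq.~\eqref{eq:bound} and the ratio of the residual to the norm of the iterate are both multiplied by $s^2\in[10,12.5]$.
Hence Eqs.~\eqref{eq:bound} and \eqref{eq:res} still hold for small $\gamma$.

\subsection{A Sequence without Limit Points}
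\label{sec:div}
Use $\eta_{k,t}=0.02\cdot0.8^t$, so that (A1) and (A2) both hold, and start at $(u^*,-1)$.
For $v\le-1$ we have $\frac34<\chi(v)<|v|$.
If $v_k\le-1$, the second component of $\nabla\cF_k$ stays positive throughout the inner loop, so
\begin{equation*}
v_{k+1}\le v_k-0.02\,\chi(v_k)<v_k-0.015\,.
\end{equation*}
Hence $v_k\to-\infty$.
Eq.~\eqref{eq:res} follows from Eq.~\eqref{eq:shrink} and $\chi(v_k)<|v_k|\le\|\ba_k\|$.

Consequently, Eq.~\eqref{eq:bound} does not make the outer iteration a contraction.
The derivation of the contraction factor in \cite{Liu} replaces $1/\|\bK_+^{-1}\|$ by $\|\bK_+\|$.
In this example these two numbers are $1$ and $5$.

\section{Conclusion}
\label{sec:conclusion}
Under (A1) and (A2), CCICP-GD turns into plain gradient descent with vanishing displacements whenever its objective values stay bounded below.
This fact alone makes all its limit points stationary, for every $\epsilon>0$.
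The bound of \cite{Liu} is not needed for that conclusion, but it yields convergence of the whole sequence as soon as one limit point exists.

\end{document}
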